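# The maximal order of convex combination schemes on Hadamard manifolds is five

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many iterative methods for a nonexpansive mapping $T$ in a CAT(0) space, including the single and double implicit midpoint rules, consist of evaluations of $T$ and geodesic convex combinations. We determine how accurately such methods can follow the flow $x'=\log_x Tx$ when $T$ is a smooth mapping of a Hadamard manifold. In Euclidean space every order is attainable. We prove that the largest order attainable on all Hadamard manifolds by a method with a fixed number of operations per step is exactly five. The upper bound holds for a single contraction on an arbitrarily small perturbation of hyperbolic 4-space, and it allows implicit stages, barycenters, exact past values and adaptive weights. In the same example, the error decays at most polynomially in the number of rounds of averaging. Order five is attained by a method without implicit stages that is nonexpansive in every CAT(0) space; we prove its existence by a separation argument. We also write down a fourth-order method consisting of forward geodesic Euler steps and convex combinations, valid on every Riemannian manifold.

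## 1 Introduction

A geodesic metric space $(X,d)$ is a CAT(0) space if its triangles are no thicker than their Euclidean comparison triangles [6]. Two points $x,y$ are then joined by a unique segment. We write $(1-\theta)x\oplus\theta y$ for the point of this segment at distance $\theta d(x,y)$ from $x$. This operation satisfies

$$d\big((1-\theta)x\oplus\theta y,\,(1-\theta)x'\oplus\theta y'\big)\le(1-\theta)d(x,x')+\theta d(y,y').\tag{1.1}$$

The smooth complete examples are the Hadamard manifolds, that is, the complete simply connected Riemannian manifolds of nonpositive sectional curvature.

A nonexpansive mapping $T$ of a complete CAT(0) space generates a semigroup $S_t$ whose stationary points are the fixed points of $T$ (see Stojkovic [19] and Bačák and Reich [4]). For a smooth $T$ on a Hadamard manifold, $S_t$ is the flow of

$$x'(t)=V(x(t)),\qquad V(x)=\log_xTx.\tag{1.2}$$

The Mann iteration and the proximal point algorithm are the forward and backward Euler methods for (1.2).

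The Implicit Midpoint Rule (IMR) was brought into fixed point theory by Alghamdi et al. [1]. Viscosity versions were given by Xu et al. [22] in Hilbert spaces and by Zhao et al. [23] in CAT(0) spaces. For (1.2) and a step size $0<h\le2$, the IMR reads

$$x_{n+1}=\frac{2-h}{2+h}\,x_n\oplus\frac{2h}{2+h}\,T\Big(\frac{x_n\oplus x_{n+1}}2\Big).\tag{1.3}$$

It has order two, one more than the Mann iteration. Aremu et al. [2] used the midpoint twice, in the method

$$x_{n+1}=\alpha_ng\Big(\frac{x_n\oplus x_{n+1}}2\Big)\oplus(1-\alpha_n)\,TJ^A_{\lambda_n}J^f_{\mu_n}\Big(\frac{x_n\oplus x_{n+1}}2\Big),\tag{1.4}$$

where $g$ is a contraction and $J^A_{\lambda_n},J^f_{\mu_n}$ are resolvents. They proved strong convergence and suggested that the extra midpoint improves accuracy. Each step of (1.4) is itself a step of (1.3), with $h=2$, for the mapping $\alpha_ng\oplus(1-\alpha_n)TJ^A_{\lambda_n}J^f_{\mu_n}$. Their suggestion nevertheless raises a general question.

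*How much accuracy can be gained by adding further midpoints, convex combinations and evaluations of $T$?*

In Euclidean space there is no limit (Example 4.1). Limits are known there for the narrower class of strong stability preserving Runge–Kutta methods, which combine Euler steps with constant nonnegative coefficients [18]. Their order is at most four in the explicit case and at most six in the implicit case [12, 16], and diagonally implicit methods of order six were computed in [11].

On manifolds, the high-order methods of Crouch and Grossman [7] and Munthe-Kaas [15] use operations other than convex combinations, so (1.1) does not make them stable. Leung et al. [13] combined forward geodesic Euler steps with geodesic interpolation on the sphere. They reached order three and left order four open. Arnold et al. [3] studied the different requirement of nonexpansiveness for all monotone vector fields, and verified it for the backward Euler method on Hadamard manifolds.

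Prompted by [2] and [13], we answer the question above for smooth mappings on Hadamard manifolds.

- On a suitable four-dimensional Hadamard manifold there is a smooth contraction for which every method with a fixed number of convex combinations or barycenters has local error at least $ch^6$. In the same example, $N$ rounds of averaging leave an error of at least $cN^{-q}$ at a fixed time, for some finite $q$ (Theorem 3.3).
- There is an explicit method of order five on all Hadamard manifolds that uses only $T$ and $\oplus$ (Theorem 3.5). Here "explicit" means without implicit stages; we do not compute its coefficients.
- There is a concrete fourth-order method of the type sought in [13] (Example 4.2).

Error terms of one sign underlie several earlier order barriers [9, 12, 17]. In our example such a term comes from the boundary of a convex set. The closest geometric result that we know is due to Lytchak and Petrunin [14], who showed that convex hulls of three points typically fail to be closed in generic Riemannian manifolds of dimension at least three. We also use the classical fact that the tangent lines of the twisted cubic are horizontal for a contact form. Lemma 3.1 can be read as a quantitative statement about horizontal convexity in the Heisenberg group (compare [8]). The separation argument in Theorem 3.5 is in the spirit of Tchakaloff's theorem on positive quadrature [21].

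## 2 Preliminaries

This section fixes the class of methods and collects the tools for Section 3. Manifolds are finite dimensional, and smooth means $C^\infty$.

**Definition 2.1** In a complete CAT(0) space, the *barycenter* of finitely many points $p^i$ with probability weights $a_i$ is the minimizer of $\sum_ia_id^2(\cdot,p^i)$. For two points it is their convex combination. Given a set $A$, put $\operatorname{co}_0A=A$, and let $\operatorname{co}_{N+1}A$ be the set of all barycenters of finitely many points of $\operatorname{co}_NA$.

**Lemma 2.2** [20] *The barycenter exists, is unique, and lies in every closed convex set containing the $p^i$. The barycenters of $(p^i)$ and $(q^i)$ with the same weights are at distance at most $\sum_ia_id(p^i,q^i)$. On a Hadamard manifold the barycenter $m$ satisfies $\sum_ia_i\log_mp^i=0$.*

**Definition 2.3** A *convex scheme* is a finite list of rules for points $y_0=x,y_1,\dots,y_N$. For each $i\ge1$, the rule is one of the following:

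(i) $y_i$ is a barycenter of $y_0,\dots,y_{i-1}$, with weights that are arbitrary functions of the step size $h$;

(ii) $y_i=Ty_j$ for some $j\in\{0,\dots,N\}$.

The output is $\Phi_hx=y_N$. The scheme is *explicit* if $j<i$ in every rule (ii).

Thus (1.3) is a convex scheme, and so is one step of the Mann, Ishikawa or Noor iteration.

**Definition 2.4** A convex scheme has *order $p$* on a Hadamard manifold if, for every smooth nonexpansive $T$, its equations have for small $h>0$ a solution satisfying
$$d(\Phi_hx,S_hx)=O(h^{p+1}),$$
locally uniformly in $x$.

**Remark 2.5** By Lemma 2.2, an explicit convex scheme is nonexpansive whenever $T$ is. It fixes the fixed points of $T$ and preserves closed convex $T$-invariant sets. If it has order $p$, summing the local errors gives $d(\Phi_{t/n}^nx,S_tx)=O(n^{-p})$.

**Definition 2.6** Let $V$ be a smooth vector field on a Riemannian manifold, and let $h$ be small. Put $E_by=\exp_y(bhV(y))$, and let $J_b$ be the local inverse of $E_{-b}$. For $b\ge0$ these are the *forward* and *backward Euler steps*. An *Euler scheme* is a finite sequence of such steps and of operations $\oplus$, with constant parameters. Its order is defined as in Definition 2.4, using the flows of all smooth vector fields.

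For the field (1.2) and $0\le bh\le1$,

$$E_by=(1-bh)y\oplus bh\,Ty,\qquad J_by=\frac1{1+bh}\,y\oplus\frac{bh}{1+bh}\,T(J_by).\tag{2.1}$$

Hence an Euler scheme applied to (1.2) is a convex scheme for small $h$.

**Lemma 2.7** (Łojasiewicz inequality [5, Corollary 2.6.7]) *Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\alpha$ for some $C,\alpha>0$.*

We write $G(t,s)=\min\{t,s\}(1-\max\{t,s\})$ for the Green function of $-d^2/dt^2$ on $[0,1]$. It satisfies

$$0\le G(t,s)\le\min\{t(1-t),\,1-s\},\qquad|\partial_tG|\le1.\tag{2.2}$$

**Lemma 2.8** *Fix normal coordinates on a Riemannian manifold and vectors $v_1,v_2,v_3$. There are vectors $r,r_1,r_2,r_3$ with the following property. Let $z=\sum_{k=1}^3z_kh^kv_k+O(h^4)$ with real constants $z_k$, and let $w$ have the same form. Put*

$$\mathcal R(z,w)=(z_1w_2-z_2w_1)\big(w_1h^4r+w_2h^5r_1+z_1w_1h^5r_3\big)+(z_1w_3-z_3w_1)w_1h^5r_2.$$

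*Then, for fixed $\theta\in[0,1]$ and $b\in\mathbb R$,*

$$(1-\theta)z\oplus\theta(z+w)=z+\theta w+\int_0^1G(\theta,s)\mathcal R(z+sw,w)\,ds+O(h^6),\tag{2.3}$$

$$\exp_z(bw)=z+bw-\int_0^b(b-s)\mathcal R(z+sw,w)\,ds+O(h^6).\tag{2.4}$$

*If the expansions of $z,w$ are known only up to $O(h^3)$, these formulas hold with only the term in $r$ and with remainder $O(h^5)$.*

*Proof* Geodesics solve $X''=-\Gamma_X(X',X')$. In normal coordinates, $\Gamma_0=0$ and $\Gamma_z(z,z)=0$. Write the Taylor expansion in multilinear form:
$$\Gamma_z(w,w)=\Gamma^1(z;w,w)+\Gamma^2(z,z;w,w)+\Gamma^3(z,z,z;w,w)+O(|z|^4|w|^2).$$
Each $\Gamma^j$ vanishes when all its arguments coincide. Polarization gives $\Gamma^1(z;w,w)=B(z,w)w$, where
$$B(z,w)v=\tfrac23\big(\Gamma^1(z;w,v)-\Gamma^1(w;z,v)\big)$$
is skew in $z,w$. It also gives $\Gamma^2(v_1,v_2;v_1,v_1)=-\Gamma^2(v_1,v_1;v_1,v_2)$. Consequently $\Gamma_z(w,w)=\mathcal R(z,w)+O(h^6)$, with
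$$r=B(v_1,v_2)v_1,\quad r_1=B(v_1,v_2)v_2,\quad r_2=B(v_1,v_3)v_1,\quad r_3=2\Gamma^2(v_1,v_1;v_1,v_2).$$

Let $\delta$ be the $C^1$ distance between the geodesic and the straight path with the same boundary or initial data. Evaluating $\Gamma$ along the straight path instead of the geodesic changes it by $O(h^2\delta)$. Thus $\delta=O(h^4+h^2\delta)$, so $\delta=O(h^4)$ and the change is $O(h^6)$. Two integrations give (2.3) and (2.4). The last assertion follows in the same way. □

## 3 Main results

We start with an inequality in $\mathbb R^3$. Associate with $z=(z_1,z_2,z_3)$ the cubic polynomial
$$P_z(b)=z_3-z_2b+\tfrac12z_1b^2-\tfrac16b^3,$$
which depends affinely on $z$. Consider the contact form $\omega=dz_3-z_1dz_2+z_2dz_1$. Along the line from $x$ to $y$, its value on the vector $y-x$ is the constant
$$\omega(x,y)=y_3-x_3-x_1y_2+x_2y_1.$$
For $0<\eta\le1$ define

$$\lambda(z)=(1-z_1)_+,\qquad\psi_\eta(z)=\sup_{b\le\min\{z_1,1/2\}}\big(\eta\,b_+^3\lambda(z)-P_z(b)\big)_+.\tag{3.1}$$

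Since $P_z(b)\to+\infty$ as $b\to-\infty$, locally uniformly in $z$, the functions $\psi_\eta$ are Lipschitz on bounded sets, uniformly in $\eta$. The symbol $\mathbb E$ always denotes a finite weighted average.

**Lemma 3.1** *Let $p$ range over finitely many points of $\mathbb R^3$ with $p_1\ge-2$. Put $m=\mathbb Ep$ and $\eta'=10^{-5}\eta$. Then*
$$\psi_{\eta'}(m)\le6\Delta,\qquad\text{where }\Delta=\mathbb E\big[\psi_\eta(p)+|\omega(m,p)|\big].$$

*Proof* **STEP 1:** We derive a lower bound for $P_m$. Fix $b^*\le\min\{m_1,1/2\}$, put $k^*=P_m(b^*)$, and let $k>k^*$. Choose $b<b^*$ with $P_m(b)=k$, and set $e=m_1-b>0$ and $n=-P_m'(b)$. Since $P_m$ is convex on $(-\infty,m_1]$,

$$ne\ge n(b^*-b)\ge k-k^*>0.\tag{3.2}$$

For a point $p$ with $a:=b-p_1>0$ we have the identity

$$(a+e)P_p(b)=a\,\omega(m,p)+eP_p(p_1)+ak+a^2n+\tfrac13ea^3.\tag{3.3}$$

To check it, note that the affine map $z\mapsto(z_1-b,\ z_2-bz_1+b^2/2,\ P_z(b))$ preserves $\omega$ and replaces $P_z$ by $P_z(\cdot+b)$. We may therefore take $b=0$. Then $m=(e,n,k)$,
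$$\omega(m,p)=p_3-k-ep_2-na,\qquad P_p(p_1)=p_3+ap_2-a^3/3,$$
and (3.3) follows.

For such a point $\lambda(p)\ge1/2$, so (3.1) gives
$$P_p(p_1)+\tfrac13a^3\ge\tfrac\eta2(b-a)_+^3+\tfrac13a^3-\psi_\eta(p)\ge\tfrac\eta{12}b_+^3-\psi_\eta(p).$$
If $p_1\ge b$, then (3.1) bounds $P_p(b)$ directly. Since $k=\mathbb EP_p(b)$, we obtain

$$k\ge\mathbb EF(p)-\Delta,\qquad F(p)=\begin{cases}\eta b_+^3\lambda(p),&p_1\ge b,\\[1mm]\dfrac{ak+a^2n+e\eta b_+^3/12}{a+e},&p_1<b.\end{cases}\tag{3.4}$$

**STEP 2:** We show that $k^*\ge-4\Delta$. Suppose that $k^*<0$ and take $k=k^*/2$. By (3.2), $n\ge|k|/e$. Hence, for $p_1<b$,
$$F(p)\ge|k|\,\frac a{a+e}\Big(\frac ae-1\Big)\ge-\frac{|k|}2.$$
For the other points $F(p)\ge0$. Thus (3.4) gives $|k|\le2\Delta$, as required.

**STEP 3:** Put $H=\eta'(b^*)_+^3\lambda(m)$. We show that $H-k^*\le6\Delta$. By Step 2 it suffices to exclude the case in which $H>2\Delta$ and $k^*<H$.

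In that case $b^*>0$ and $\lambda:=\lambda(m)=1-m_1\in(0,1)$. Take $k=2H$, so that $ne\ge H$. At $\bar b=(b+b^*)/2$ we have $P_m''(\bar b)\ge(b^*-b)/2$. Applying Step 2 at $\bar b$ gives
$$-2H\le P_m(\bar b)=\frac{k+k^*}2-\frac{(b^*-b)^2}8P_m''(\bar b)\le\frac{3H}2-\frac{(b^*-b)^3}{16}.$$
Therefore $(b^*-b)^3\le56\eta'(b^*)^3$. It follows that $b\ge b^*/2$ and $\eta b^3\ge12500H/\lambda$.

We claim that $F(p)\ge3H(1-p_1)/\lambda$ for every $p$. This is clear if $p_1\ge b$. If $p_1<b$, it suffices to prove $F(p)\ge9H/\lambda$, because $p_1\ge-2$.

- If $a\le40e$, then $F(p)\ge\eta b^3/(12\cdot41)\ge9H/\lambda$.
- If $a>40e$, then $a\le5/2$ gives $e<1/16$ and $\lambda=1-b-e\ge7/16$. Hence $F(p)\ge Ha^2/(e(a+e))\ge39H\ge9H/\lambda$.

Averaging the claim gives $\mathbb EF\ge3H$. Now (3.4) yields $H\le\Delta$, a contradiction. Taking the supremum over $b^*$ completes the proof. □

We next construct the manifold. Let $c(t)=(t,t^2/2,t^3/6)$, and put
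$$\tau=z_2-\tfrac12z_1^2,\qquad\kappa=z_3-z_1z_2+\tfrac13z_1^3,\qquad\varphi=9\kappa^2+8\tau^3.$$
The functions $z_1,\tau,\kappa$ are global coordinates on $\mathbb R^3$. At the point $z=c(t)+sc'(t)$,

$$z_1=t+s,\quad\tau=-\frac{s^2}2,\quad\kappa=\frac{s^3}3,\quad P_z(b)=\frac{(t-b)^2(t-b+3s)}6.\tag{3.5}$$

The nonnegative quadratic form
$$Q_z(w)=\omega_z(w)^2+\varphi(z)^2|w|^2$$
vanishes along each tangent line of $c$, in the direction of that line. For $x,y\in\mathbb R^3$ put

$$I(x,y)=\int_0^1(1-s)\,Q_{x+s(y-x)}(y-x)\,ds\ \ge\ \tfrac12\omega(x,y)^2.\tag{3.6}$$

Write points of $\mathbb R^4$ as $X=(z,\zeta)$, and identify $\mathbb R^3$ with $\{\zeta=0\}$. Put $Y=(z_1/2,z_2/10,z_3/10,\zeta/10)$. On the ellipsoid $M=\{|Y|<1\}$ take the Klein metric $g_0$ of curvature $-1$. Its geodesics are straight, and

$$|dY|\le|\cdot|_{g_0}\le\frac{|dY|}{1-|Y|^2}.\tag{3.7}$$

Let $\chi$ be a smooth function with compact support in $M$ that equals $1$ near the closed $g_0$-ball of radius $2$ about $0$. We equip $M$ with

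$$g_\varepsilon=g_0-2\varepsilon\chi\zeta\,Q.\tag{3.8}$$

For small $\varepsilon>0$ this metric is complete and negatively curved, so $M$ is a Hadamard manifold. Let $U$ be its closed unit ball about $0$, and let $U^+=U\cap\{\zeta\ge0\}$.

**Lemma 3.2** *For sufficiently small $\varepsilon>0$, the set $U^+$ is convex, and there are $C,\alpha_0>0$ with the following property. Let $m$ be a barycenter of finitely many points $p\in U^+$. Then there is an average $\mathbb E$ over these points, possibly with different weights, such that, with $\bar m=\mathbb Ez(p)$,*

$$\mathbb E\zeta(p)+|z(m)-\bar m|+\mathbb EI(\bar m,z(p))\le C\zeta(m).\tag{3.9}$$

*Moreover, for $0<\alpha\le\alpha_0$ the function $f_\alpha(X)=(200-|X|^2)\zeta^\alpha$ satisfies*

$$\mathbb Ef_\alpha(p)\le f_\alpha(m).\tag{3.10}$$

*Proof* **STEP 1:** We describe the geodesics in $U$. In Steps 1 and 2 the constants do not depend on $\varepsilon$.

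Let $D$ be the difference of the Christoffel symbols of $g_\varepsilon$ and $g_0$. It is smooth in $(\varepsilon,X)$ and vanishes for $\varepsilon=0$. Write $w=(\bar w,w_4)$. Where $\chi=1$, $\zeta=0$ and $w_4=0$, the formula for the Christoffel symbols gives
$$D_X(w,w)=\varepsilon g_0^{44}(z,0)Q_z(\bar w)\,e_4.$$
Hence, on $U$,

$$\big|D_X(w,w)-\varepsilon g_0^{44}(z,0)Q_z(\bar w)e_4\big|\le C\varepsilon\big(|\zeta||w|^2+|w_4||w|\big).\tag{3.11}$$

The Christoffel term of $g_0$ is parallel to the velocity, so it can be removed by reparametrization. Every geodesic segment in $U$ is therefore traced by a curve $X:[0,1]\to U$ with $X''=-D_X(X',X')$. Its Euclidean length is bounded and $|(\log|X'|)'|\le C\varepsilon|X'|$, so $|X'|\le C$. By (3.11),

$$X''=-\nu e_4+\rho,\qquad\nu=\varepsilon g_0^{44}(z,0)Q_z(z')\ge0,\qquad|\rho|\le C\varepsilon(|\zeta|+|\zeta'|).\tag{3.12}$$

**STEP 2:** We show that $U^+$ is convex. Suppose that $\zeta(0),\zeta(1)\ge0$, and put
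$$\zeta^0(t)=(1-t)\zeta(0)+t\zeta(1)+\int_0^1G(t,s)\nu(s)\,ds,\qquad\mu=\max\zeta^0.$$
The function $\zeta^0$ is concave and nonnegative. Thus $\zeta^0(t)\ge t(1-t)\mu$ and $\|\zeta^0\|_1+\|(\zeta^0)'\|_1\le3\mu$.

Since $\zeta-\zeta^0=-\int_0^1G(\cdot,s)\rho_4(s)\,ds$, (2.2) and (3.12) give $\|\rho\|_1\le C\varepsilon(3\mu+2\|\rho\|_1)$. For small $\varepsilon$ it follows that

$$\|\rho\|_1\le\mu/4,\qquad|\zeta-\zeta^0|\le\zeta^0/4.\tag{3.13}$$

Hence $\zeta$ either vanishes identically or is positive on $(0,1)$. In particular, $U^+$ is convex.

**STEP 3:** We prove (3.9), with a constant that may now depend on $\varepsilon$. By Lemma 2.2, $m\in U^+$. Join $m$ to each $p$ by a curve as in Step 1. Its initial velocity is a positive multiple of $\log_mp$, so we can change the weights to obtain $\mathbb EX'(0)=0$.

Put $\Lambda=\int_0^1(1-s)\nu\,ds$. Taylor's formula and (3.13) give
$$\mathbb E[\zeta(p)+\Lambda]\le\zeta(m)+\tfrac14\mathbb E\mu,\qquad|z(m)-\bar m|\le\tfrac14\mathbb E\mu.$$
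By (2.2), $\mu\le\zeta(m)+\zeta(p)+\Lambda$. Therefore
$$\mathbb E\mu\le3\zeta(m),\qquad\mathbb E[\zeta(p)+\Lambda]\le2\zeta(m),\qquad|z(m)-\bar m|\le\zeta(m).$$
The curve $z(\cdot)$ is within $C(\mu+\zeta(m))$, in the $C^1$ norm, of the straight path from $\bar m$ to $z(p)$. Since $Q$ is a polynomial, $I(\bar m,z(p))\le C(\Lambda+\mu+\zeta(m))$. Averaging proves (3.9).

**STEP 4:** We prove (3.10). Along a curve from Step 1, the function $\beta=200-|X|^2\in[100,200]$ satisfies $\beta''\le-|X'|^2$ if $\varepsilon$ is small. Where $\zeta>0$, put $\sigma=\zeta'/\zeta$. By (3.11), $\zeta''/\zeta\le C(|X'|^2+|X'||\sigma|)$. For $\alpha\le1/2$ we get
$$\begin{aligned}\zeta^{-\alpha}f_\alpha''&=\beta''+2\alpha\beta'\sigma+\alpha\beta\,\zeta''/\zeta-\alpha(1-\alpha)\beta\sigma^2\\&\le-|X'|^2+\alpha\big(C|X'|^2+C|X'||\sigma|-\sigma^2\big)\le(C'\alpha-1)|X'|^2.\end{aligned}$$
For small $\alpha$, the function $f_\alpha$ is therefore concave along each curve of Step 3. If $\zeta(m)>0$, average the inequality $f_\alpha(p)\le f_\alpha(m)+df_\alpha(X'(0))$. If $\zeta(m)=0$, both sides of (3.10) vanish by (3.9). □

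**Theorem 3.3** *There are a four-dimensional Hadamard manifold $M$, a smooth contraction $T:M\to M$ with coefficient $1/2$, a point $x_0\in M$ and constants $h_0,C,q>0$ with the following property. Let*
$$A=T(M)\cup\{S_tx_0:-h_0\le t\le0\},$$
*where $S_t$ is the flow of (1.2). Then, for all $N\ge1$, $0<h\le h_0$ and $y\in\operatorname{co}_NA$,*

(i) $d(y,S_hx_0)\ge C^{-N}h^6$;

(ii) $d(y,S_hx_0)\ge\big(h/(CN)\big)^q$.

*The metric can be chosen equal to the hyperbolic metric outside a compact set and arbitrarily close to it in $C^\infty$.*

**Remark 3.4** The theorem allows every value of $T$ and the exact recent past of the trajectory as inputs. It therefore applies to implicit equations in which the unknown occurs inside $T$, and to the local error of multistep methods. The weights may depend on $M$, $T$ and $x_0$ in any way.

In hyperbolic 4-space itself no such example exists. Indeed, $S_hx_0$ is a limit of Mann iterates, so it lies in the closed convex hull of $A$. By Carathéodory's theorem in the Klein model, that hull is the closure of $\operatorname{co}_3A$.

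*Proof of Theorem 3.3* Take the metric (3.8), with $\varepsilon$ small.

**STEP 1:** We define $T$ and identify the trajectory. For $|t|\le1/2$ put
$$u(t)=c(t)+(1-t)c'(t)=\big(1,\ t-\tfrac12t^2,\ \tfrac12t^2-\tfrac13t^3\big).$$
Choose a smooth 1-Lipschitz function $\sigma:\mathbb R\to[-1/2,1/2]$ with $\sigma(t)=t$ for $|t|\le1/4$. Define
$$T(z,\zeta)=u(\sigma(z_1)),\qquad x_0=0.$$
On the arcs $u$ and $c$ with $|t|\le1/2$ we have $|Y|^2<0.26$, so both arcs lie in $U^+$. By (3.7), $|u'|_{g_0}<0.23$ and $z_1$ is 2-Lipschitz for $g_0$. Hence $T$ is a contraction with coefficient $1/2$ for $g_\varepsilon$ when $\varepsilon$ is small.

The straight segment from $c(t)$ to $u(t)$ lies on a tangent line of $c$. By the formula for $D$ in the proof of Lemma 3.2, $D(X',X')=0$ along it, so it is a geodesic segment. Thus $V(c(t))$ is a smooth positive multiple of $c'(t)$ for $|t|\le1/4$. For small $h_0$ it follows that
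$$S_hx_0=c(t(h))\quad(|h|\le h_0),$$
where $|t(h)|\le1/4$ and $t(h)/h$ is bounded below by a positive constant. In particular,

$$A\subset u([-1/2,1/2])\cup c([-1/4,0]),\qquad\operatorname{co}_NA\subset U^+.\tag{3.14}$$

**STEP 2:** We prove (i). Put $\eta_j=10^{-5j}$. We claim that, for a suitable constant $C_1\ge1$,

$$\psi_{\eta_j}(z(y))\le C_1^j\sqrt{\zeta(y)}\qquad(y\in\operatorname{co}_jA).\tag{3.15}$$

By (3.5), $P_z(b)\ge0$ for $b\le z_1$ on both arcs in (3.14). On the first arc $\lambda=0$, and on the second $b\le z_1$ forces $b_+=0$. So $\psi_1=0$ on $A$, which is the case $j=0$.

Assume (3.15) for $j$, and let $m$ be a barycenter of points $p\in\operatorname{co}_jA$. Since $z_1>-2$ on $M$, Lemma 3.1 applies to the average supplied by Lemma 3.2. Together with (3.6), (3.9) and the Cauchy–Schwarz inequality, it gives
$$\psi_{\eta_{j+1}}(z(m))\le C\zeta(m)+6\,\mathbb E\big[\psi_{\eta_j}(z(p))+|\omega(\bar m,z(p))|\big]\le C'(1+C_1^j)\sqrt{\zeta(m)}.$$
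The constant $C'$ is independent of $j$ and $C_1$, so $C_1\ge2C'$ completes the induction.

Now let $y\in\operatorname{co}_NA$, $t=t(h)$ and $\delta=d(y,c(t))\le2$. Then $|z(y)-c(t)|+\zeta(y)\le C\delta$. Taking $b=t$ in (3.1), we obtain
$$\tfrac34\,10^{-5N}t^3\le\psi_{\eta_N}(c(t))\le C\delta+C_1^N\sqrt{C\delta}.$$
This proves (i), after enlarging $C$.

**STEP 3:** We show that every nondegenerate straight segment in $\{\varphi=0\}$ lies on a tangent line of $c$. The identity $9\kappa^2=-8\tau^3$ holds on the whole line containing the segment. If $z_1$ were constant on that line, then $\tau$ and $\kappa$ would be affine. Comparing degrees would make both constant, which is impossible.

We may thus use $z_1$ as the parameter. Then $\tau$ is quadratic with leading coefficient $-1/2$, and $\kappa$ is cubic with leading coefficient $1/3$. The identity forces $\tau=-(z_1-t)^2/2$ and $\kappa=(z_1-t)^3/3$ for some $t$. By (3.5), this is the tangent line at $c(t)$.

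**STEP 4:** We prove (ii). On the tangent line at $c(t)$ we have $t=z_1-(3\kappa)^{1/3}$. In particular, distinct tangent lines are disjoint. The function
$$\Theta(z)=\big(z_1-(3\kappa)^{1/3}\big)_+(1-z_1)$$
is semialgebraic, locally $1/3$-Hölder, and affine on each tangent line. It vanishes on $A$, while $\Theta(c(t))=t(1-t)$ for $t>0$.

Fix a cube containing $z(U)$. There are $C,\alpha>0$ such that, for every finite average of points $x$ of this cube,

$$|\Theta(\mathbb Ex)-\mathbb E\Theta(x)|\le C\big(\mathbb EI(\mathbb Ex,x)\big)^\alpha.\tag{3.16}$$

Indeed, Carathéodory's theorem applied to $(x,\Theta(x),I(\mathbb Ex,x))\in\mathbb R^5$ reduces the claim to six points. The left side and $\mathbb EI(\mathbb Ex,x)$ are then continuous semialgebraic functions of the points and weights. If the latter vanishes, Step 3 shows that the points of positive weight either coincide or lie on one tangent line. The left side then vanishes too, so Lemma 2.7 gives (3.16). We may decrease $\alpha$ so that $\alpha\le\min\{\alpha_0,1/3\}$.

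For a barycenter $m$ of points $p\in U^+$, (3.9) and (3.16) give
$$|\Theta(z(m))|\le\mathbb E|\Theta(z(p))|+C_2f_\alpha(m).$$
By (3.10) and induction, $|\Theta(z(y))|\le C_2Nf_\alpha(y)$ on $\operatorname{co}_NA$. With $t$ and $\delta$ as in Step 2, we conclude that
$$\tfrac34t\le\Theta(c(t))\le C\delta^{1/3}+CN\delta^\alpha\le C'N\delta^\alpha.$$
This is (ii), with $q=1/\alpha$. □

The next theorem shows that the exponent $6$ in (i) is optimal.

**Theorem 3.5** *There is an Euler scheme of order five on every Riemannian manifold. There is also an explicit convex scheme, using only $T$ and the two-point operation $\oplus$, that has order five on every Hadamard manifold.*

*Proof* **STEP 1:** We set up a finite calculus of expansions. Fix a manifold, a smooth field $V$ with flow $S_t$, and normal coordinates at a point $o$. Put
$$\gamma(t)=S_to,\qquad v_k=\gamma^{(k)}(0),\qquad L=DV(0),\qquad L'=D^2V(0)(v_1,\cdot).$$
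With $r,r_1,r_2,r_3$ as in Lemma 2.8, consider the following symbols.

| Degree | Symbols |
|---|---|
| 1 | $v_1$ |
| 2 | $v_2$ |
| 3 | $v_3$ |
| 4 | $v_4,\ r,\ Lv_3$ |
| 5 | $v_5,\ r_1,\ r_2,\ r_3,\ Lv_4,\ Lr,\ L^2v_3,\ L'v_3$ |

A *jet* is a formal real linear combination $y$ of these symbols, and $y_k$ denotes its coefficient of $v_k$. A point *has jet* $y$ if it agrees up to $O(h^6)$ with the vector obtained by multiplying each symbol of degree $k$ by $h^k$. All remainders below are locally uniform in $o$.

The point $\gamma(th)$ has jet $\hat\gamma(t)=\sum_{k=1}^5t^kv_k/k!$. Call $y$ *accurate at time $t$* if $y_1=t$ and $y_2=t^2/2$. Its error $e=y-\hat\gamma(t)$ then involves only degrees at least three. By Taylor's formula, the value of $hV$ at a point with this jet has jet

$$W(y)=\hat\gamma'(t)+Le+tL'e,\tag{3.17}$$

where terms of degree above five are dropped.

Suppress the powers of $h$ in $\mathcal R$. Formula (2.3) then defines $\oplus$ on all jets, and (2.4) with $w=W(y)$ defines $E_b$ on accurate jets. These operations are polynomial in the coefficients and do not depend on the manifold, on $V$ or on $o$.

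We also use the trapezoidal step $R_a=J_{a/2}E_{a/2}$. Let $y$ be accurate at time $t$. The equation
$$E_{-a/2}y^+=E_{a/2}y$$
holds in degrees one and two for every $y^+$ that is accurate at time $t+a$. In degrees three, four and five it determines $y^+$ successively and polynomially. Since $E_{-a/2}$ is $C^1$-close to the identity, $y^+$ is the jet of the actual trapezoidal step.

The error $e^+$ of $y^+$ satisfies

$$e_3^+=e_3+\frac{a^3}{12},\qquad e^+=e+a(Le+tL'e)+O(a^2),\tag{3.18}$$

the latter locally uniformly in $(t,e)$. The discrete Gronwall inequality therefore gives

$$R_{a/n}^{\,n}\hat\gamma(t)\longrightarrow\hat\gamma(t+a)\qquad(n\to\infty).\tag{3.19}$$

**STEP 2:** We reduce the problem to convexity. A *construction* is a finite sequence of operations $\oplus$, $E_b$ and $R_a$ with $a,b\ge0$, in which the last two are applied only to accurate jets.

Let $\mathcal E$ be the 12-dimensional space of jets with $y_1=y_2=0$. For $t_0>0$, let $K_{t_0}$ consist of the elements of $\mathcal E$ constructible from the single jet $\hat\gamma(-t_0)$. Let $K$ consist of those constructible from the whole family $\{\hat\gamma(t):t\in\mathbb R\}$. These sets are convex, because (2.3) reduces to the linear convex combination on $\mathcal E$.

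If $0\in K_{t_0}$, the corresponding Euler scheme sends $S_{-t_0h}o$ to within $O(h^6)$ of $o$. Dividing all step lengths by $t_0$ gives a scheme of order five.

It is enough to show that $0$ is an interior point of $K$. Indeed, choose finitely many points of $K$ whose convex hull contains $0$ in its interior. Choose $-t_0<0$ below all initial times used in their constructions. Replace each initial jet $\hat\gamma(t)$ by its approximation (3.19) started from $\hat\gamma(-t_0)$. This changes no coefficient of degree one or two, so every operation remains allowed. For large $n$ the resulting points of $K_{t_0}$ still surround $0$.

Suppose then that $0$ is not interior to $K$. There is a nonzero linear functional $\ell$ on $\mathcal E$ with $\ell\ge0$ on $K$. Multiplying all times and step lengths in a construction by $s>0$ multiplies the coefficients of degree $k$ by $s^k$. Letting $s\to\infty$, we may replace $\ell$ by its nonzero component of highest degree. Thus $\ell$ involves only symbols of one degree $j\in\{3,4,5\}$.

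We prove successively for $j=3,4,5$ that such a functional must vanish. Extend $\ell$ by zero on $v_1,v_2$. From now on, constructions may start from any of the $\hat\gamma(t)$.

**STEP 3:** We show that

$$\ell(y)\ge0\quad\text{for every constructible jet }y\text{ with }y_2>0.\tag{3.20}$$

By (2.4), the jet $\Sigma(t,b)=E_b\hat\gamma(t)$ equals

$$\hat\gamma(t)+b\hat\gamma'(t)-\frac{b^2t^2}4r-\frac{b^2t^3}4r_1-\frac{b^2t^3}6r_2-\Big(\frac{b^2t^3}4+\frac{b^3t^2}{12}\Big)r_3.\tag{3.21}$$

For small $\theta>0$ put
$$\theta'=\frac\theta{1-\theta},\qquad b=\sqrt{\theta'^2y_1^2+2\theta'y_2},\qquad t=-\theta'y_1-b.$$
The first two coefficients of $\Sigma(t,b)$ are $-\theta'y_1$ and $-\theta'y_2$. Hence
$$y^\theta=(1-\theta)\Sigma(t,b)\oplus\theta y\in K.$$
Since $t,b=O(\sqrt\theta)$, the remaining coefficients of $\Sigma(t,b)$ are $O(\theta^{3/2})$. The integral in (2.3) is $o(\theta)$, because $G(\theta,s)\le\theta$, $\Sigma(t,b)\to0$ and $\mathcal R(sy,y)=0$. Thus $\ell(y^\theta)/\theta\to\ell(y)$, which proves (3.20).

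**STEP 4:** We show that $\ell$ vanishes on $r,r_1,r_2,r_3,v_3,v_4,v_5$. Fix $t,t',\mu,\mu'>0$ and consider
$$y=\tfrac12\Sigma(t,\mu b)\oplus\tfrac12\Sigma(t',\mu'b),\qquad b\to\infty.$$
Here $y_2>0$. No symbol containing $L$ or $L'$ occurs, and the coefficients of the $v_k$ are $O(b)$. Put $\xi=\mu\mu'(t'-t)/8$. By (2.3) and (3.21), the other coefficients are
$$\begin{aligned}r:&\quad\xi(\mu'-\mu)b^3+O(b^2),\\r_1:&\quad\xi(\mu't'-\mu t)b^3+O(b^2),\\r_2:&\quad\tfrac12\xi(t+t')(\mu'-\mu)b^3+O(b^2),\\r_3:&\quad\tfrac12\xi(\mu'^2-\mu^2)b^4+O(b^3).\end{aligned}$$

The number $\xi$ can have either sign. Hence (3.20) gives $\ell(r)=0$ if $j=4$, and $\ell(r_3)=0$ if $j=5$. For $j=5$ it then gives
$$(t'-t)\Big[\ell(r_1)(\mu't'-\mu t)+\tfrac12\ell(r_2)(t+t')(\mu'-\mu)\Big]\ge0.$$
Letting $t'\to t$ from both sides, with $\mu\ne\mu'$, yields $\ell(r_2)=-\ell(r_1)$. Taking $\mu=\mu'$ yields $\ell(r_1)\ge0$. On the other hand,
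$$0\le\ell(\Sigma(1,b))=-\frac{b^2}{12}\ell(r_1)+O(b).$$
So $\ell(r_1)=\ell(r_2)=0$.

Applying (3.20) to $\hat\gamma(\pm1)$ gives $\ell(v_3)=\ell(v_5)=0$. Finally, $\Sigma(-1,0)$ and $\Sigma(-1,1/3)$ have positive coefficients of $v_2$, and their coefficients of $v_4$ are $1/24$ and $-1/72$. Hence $\ell(v_4)=0$. This also settles the case $j=3$.

**STEP 5:** We treat the symbols containing $L$ or $L'$. Let $y$ be constructible and accurate at time $t$, with error $e$. For each $b\ge0$, apply (3.20) to $\frac12E_by\oplus\frac12\hat\gamma(t')$, with $t'$ so large that the coefficient of $v_2$ is positive. By Step 4 and (3.17),
$$\ell(y)+b\,\ell(Le+tL'e)\ge0.$$
Letting $b\to\infty$ gives

$$\ell(Le+tL'e)\ge0.\tag{3.22}$$

For $t=0$ this says that the functional $y\mapsto\ell(Ly)$, which has degree $j-1$, is nonnegative on $K$. By the preceding case it vanishes. This settles $j=4$, and for $j=5$ it leaves only the symbol $L'v_3$.

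Take $y=R_1\hat\gamma(t-1)$. By (3.18), $e_3=1/12$, so (3.22) becomes $t\,\ell(L'v_3)\ge0$. The choices $t=\pm1$ give $\ell=0$. This contradiction proves the first assertion.

**STEP 6:** We remove the implicit stages for (1.2). Rewrite the scheme using (2.1), truncating $bh$ at $1$ in the forward steps. The point $J_by$ is within $O(h)$ of $y$, and it is the fixed point of a contraction with coefficient $O(h)$. Five iterations of that contraction, started at $y$, approximate it to $O(h^6)$. All operations involved are nonexpansive, so these replacements change the output by $O(h^6)$. The result is an explicit convex scheme of order five. □

We record three consequences.

**Corollary 3.6** *The largest order that a convex scheme can have on all Hadamard manifolds is five. It is attained by an explicit scheme that is nonexpansive for every nonexpansive $T$, every CAT(0) space and every step size.*

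*Proof* In the example of Theorem 3.3, every output of a scheme with $N$ rules, started at $x_0$, belongs to $\operatorname{co}_NA$. Part (i) therefore excludes order greater than five. Theorem 3.5 and (1.1) give the rest. □

**Corollary 3.7** *The largest order that an Euler scheme can have on all Riemannian manifolds is five. If backward steps are excluded, it is four.*

*Proof* The first statement follows from (2.1), Corollary 3.6 and Theorem 3.5. Without backward steps, the scheme in $\mathbb R^n$ is an explicit Runge–Kutta method in Shu–Osher form with nonnegative coefficients. Such a method has order at most four [12, 16]. Example 4.2 attains this order. □

**Corollary 3.8** *In the example of Theorem 3.3, consider any algorithm that generates points from $x_0$ by evaluating $T$ and forming barycenters. To approximate $S_{h_0}x_0$ within a small $\delta>0$, it needs at least $c\,\delta^{-1/q}$ successive rounds of barycenters, however many it forms in each round. On the other hand, $O(\delta^{-1/5})$ operations suffice.*

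*Proof* Combine Theorem 3.3(ii), Theorem 3.5 and Remark 2.5. □

## 4 Examples

We give one concrete scheme for Euclidean space and one for curved spaces.

**Example 4.1** In $\mathbb R^n$, equation (1.2) is equivalent to
$$S_hx=e^{-h}x+\int_0^he^{s-h}\,T(S_sx)\,ds.$$
We apply the classical combination of Picard iteration and quadrature. Let $s_i,w_i$, $1\le i\le p$, be the Gauss nodes and weights for the measure $e^{s-h}ds$ on $[0,h]$. The weights are positive and sum to $1-e^{-h}$. Hence
$$\Phi_h^{(0)}x=x,\qquad\Phi_h^{(p)}x=e^{-h}x+\sum_{i=1}^pw_i\,T\big(\Phi_{s_i}^{(p-1)}x\big)$$
defines explicit convex schemes. For smooth $T$ the quadrature error is $O(h^{2p+1})$. By induction the inner points have error $O(h^p)$, and they enter with total weight $O(h)$. Thus $\Phi^{(p)}$ has order $p$ in $\mathbb R^n$, for every $p$.

**Example 4.2** Let $V$ be a smooth vector field on a Riemannian manifold, and let $\beta\ge1$. Define one step of length $6h$ by

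$$\begin{cases}y=E_1^5x,\qquad w=E_1^4\big(\tfrac35x\oplus\tfrac25y\big),\\[2mm]p=\dfrac{3\beta}{3\beta+5}\,y\oplus\dfrac5{3\beta+5}\,E_\beta w,\\[3mm]p'=\dfrac\beta{16\beta-15}\,x\oplus\dfrac{15\beta-15}{16\beta-15}\,w,\\[3mm]x^+=\dfrac{9\beta+15}{25\beta}\,p\oplus\dfrac{16\beta-15}{25\beta}\,p'.\end{cases}\tag{4.1}$$

It uses ten evaluations of $V$. We show that it has order four when
$$\beta=\frac{11+\sqrt{201}}2.$$

In a linear space, (4.1) gives
$$x^+=\tfrac1{25}x+\tfrac9{25}y+\tfrac35\big(w+hV(w)\big)$$
for every $\beta$. This is Ketcheson's ten-stage method of order four [10].

Take normal coordinates at $x$, and put $v_1=V(0)$ and $v_2=DV(0)v_1$. Every stage has the form $z_1hv_1+z_2h^2v_2+O(h^3)$, and at that stage $hV=hv_1+z_1h^2v_2+O(h^3)$. By Lemma 2.8, the stage differs from its linear counterpart by $\rho h^4r+O(h^5)$ for some number $\rho$, which obeys two rules:

- the step $E_b$ adds $-b^2(z_1^2-z_2)/2$ to $\rho$;
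- the operation $(1-\theta)z\oplus\theta z'$ averages the two values of $\rho$ and adds $\frac12\theta(1-\theta)(z_1z_2'-z_2z_1')(z_1'-z_1)$.

These rules give the following values.

| Stage | $z_1$ | $z_2$ | $\rho$ |
|---|---|---|---|
| $x$ | $0$ | $0$ | $0$ |
| $y$ | $5$ | $10$ | $-10$ |
| $\frac35x\oplus\frac25y$ | $2$ | $4$ | $-4$ |
| $w$ | $6$ | $18$ | $-15$ |
| $E_\beta w$ | $6+\beta$ | $18+6\beta$ | $-15-9\beta^2$ |

The points $x,w,p,p'$ all satisfy $z_2=3z_1$. Among the last three combinations in (4.1), only the one defining $p$ therefore adds a term. At $x^+$ we obtain
$$\rho=-\frac{63+27\beta}5+\frac{9(2\beta+3)(\beta+1)}{3\beta+5}=\frac{9(\beta^2-11\beta-20)}{5(3\beta+5)}.$$
This vanishes for the stated value of $\beta$. Hence $d(x^+,S_{6h}x)=O(h^5)$ on every Riemannian manifold, in particular on the sphere. For the field (1.2) and $\beta h\le1$, formula (2.1) makes (4.1) meaningful and nonexpansive in every CAT(0) space.

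## 5 Conclusion

For smooth nonexpansive mappings on Hadamard manifolds, additional convex combinations can raise the order of accuracy from the two of the midpoint rule to five. No convex scheme has higher order on all such manifolds, although every order is available in Euclidean space. These statements concern approximation of the flow (1.2), and not the speed of convergence to a fixed point. It remains open to find a fifth-order scheme with few stages, to determine the best exponent in Corollary 3.8, and to determine the maximal order on particular spaces such as the positive definite matrices.
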